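\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathrm{m}}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Short Sample Complexity Proof for a Data-Driven Moving Horizon
Estimator with Independent Gaussian Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
Duan, He, Lv, and Wen: with $N$ offline data segments, the long-run gap
between their data-driven moving horizon estimator (DDMHE) and its
model-based counterpart is $\mathcal{O}(N^{-1/2})$ with high
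probability. As in their work, the linear system is observable, the
online state and input have bounded second moments, and both estimators
are contractive. The offline regressors are Gaussian and independent of
the noise, a condition that the original proof uses without listing it.
We bound the least-squares error directly by a chi-square computation,
and then use the fact that the entire estimator update is one rational
function of the learned matrix. The original sample size threshold is
retained. We also prove the accompanying ultimate error bound, with a
corrected constant. Two scalar examples show that the independence
condition cannot be omitted and that the constant needs correction.
\end{abstract}

\section{Introduction}\label{s1}

A moving horizon estimator (MHE) fits a state to a sliding window of
inputs and outputs. For an unconstrained linear system with a quadratic
cost, the fit is a linear recursion, whose error stays bounded when the
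recursion is contractive \cite{alessandri}. If the system matrices are
unknown, the recursion has to be learned from data, and one wants to know
how much accuracy is lost.

Two lines of work address such questions. One identifies a model and then
builds a filter, as in the finite-sample analysis of Tsiamis et al.\
\cite{tsiamis}. The other builds the estimator from recorded
trajectories, as in the MHE of Wolff et al.\ \cite{wolff}. For the case
where the state is recorded only occasionally, Kalman filters were
learned in \cite{duanKF,hu} by regressing output windows on initial
states and input windows. Duan, He, Lv, and Wen \cite{source} used this
regression to construct a data-driven MHE (DDMHE). Their main result
\cite[Theorem 2]{source} bounds its gap to the model-based MHE (MBMHE) by
$\mathcal{O}(N^{-1/2})$.

The proof in \cite{source}, which is the only one known to us, has three
stages. First, following Dean et al.\ \cite{dean}, the regression error
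is split into three noise--regressor products and an inverse Gram matrix.
These are controlled by a concentration inequality for products of random
matrices and by a lower bound on the smallest singular value of a
Gaussian matrix. Second, a perturbation theorem from \cite{duanKF}
transfers the bound to the state-space matrices. Third, perturbation
estimates are propagated through two further matrix inversions and four
products of gains.

This paper shows that these intermediate estimates can be avoided. We work
under Assumptions \ref{a:obs}--\ref{a:data} below: observability with a
long enough horizon, bounded online second moments, and Gaussian offline
regressors independent of the noise. The contributions are as follows.
\begin{enumerate}
\item The regression error is bounded without being split
(\textbf{Proposition \ref{prop1}}). Each of its scalar projections is a
Gaussian variable divided by a chi variable, so one scalar computation
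and one net replace both random matrix inequalities.
\item For a contractive DDMHE, an ultimate error bound follows from one
identity (\textbf{Theorem \ref{thm1}}). Its constant differs from that of
\cite[Theorem 1]{source}, which we show to be too small in general.
\item For contractive estimators, the $\mathcal{O}(N^{-1/2})$ gap is
proved with the sample size threshold of \cite{source}
(\textbf{Theorem \ref{thm2}}). One use of the mean value inequality
replaces the second and third stages above. It also shows that, for large
$N$, the DDMHE inherits contractivity from the MBMHE.
\end{enumerate}

The tools are classical, and only their use to shorten this proof is
claimed here. The chi-square law is the one behind Hotelling's $T^2$
statistic \cite[Section 3.2]{muirhead}, and the net argument is standard
\cite[Chapter 4]{vershynin}. Conditioning on a Gaussian pseudoinverse is
familiar from randomized linear algebra \cite{hmt}. Transferring an
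identification rate through locally Lipschitz gains is the usual
principle of certainty equivalence analysis; see, e.g., \cite{mania}. The
final contraction step is the same as in \cite{alessandri,source}. No
result of these papers is needed as a black box.

{\it Notation:} We write $\|\cdot\|$ for the Euclidean and spectral
norms, $\col(\cdot)$ for vertical stacking, and
$a_{[i,j]}=\col(a_i,\ldots,a_j)$. The submatrix of $X$ with rows $i$ to
$j$ and columns $k$ to $l$ is $X(i:j;k:l)$. The Moore--Penrose inverse is
$X^\dagger$, and $\preceq$ is the semidefinite order.

\section{Problem Formulation}\label{s2}

\subsection{System Description}

The plant is
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, and $y_k\in\R^p$. The noise vectors
$\omega_k\sim\mathcal{N}(0,\sigma_\omega^2I)$ and
$\nu_k\sim\mathcal{N}(0,\sigma_\nu^2I)$ are mutually uncorrelated. All
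variance parameters in this paper are positive. For a horizon $L$,
iterating \eqref{sys} gives
\begin{equation}\label{window}
\begin{split}
y_{[k,k+L]}&=Gx_k+Hu_{[k,k+L-1]}+w_k,\\
w_k&=F\omega_{[k,k+L-1]}+\nu_{[k,k+L]}.
\end{split}
\end{equation}
Here $G=\col(C,CA,\ldots,CA^L)$ and $H=F(I_L\otimes B)$. For
$h=1,\ldots,L$, the $h$-th block column of $F$ consists of $hp$ zero rows
followed by the first $(L+1-h)p$ rows of $G$. Put
\[
\Theta=[G,H]\in\R^{q\times d},\quad q=(L+1)p,\quad d=n+Lm.
\]

\begin{assumption}\label{a:obs}
$(C,A)$ is observable and $L\ge\max\{n,m,p\}$.
\end{assumption}

Consequently $d,q\le2L^2$, and the smallest singular value $\rho$ of
$\Phi_1=G(1:Lp;1:n)$ is positive.

\begin{assumption}\label{a:bound}
The online trajectory satisfies $\E\|x_k\|^2\le\pi_1$ and
$\E\|u_k\|^2\le\pi_2$ for all $k$.
\end{assumption}

\subsection{Data Collection}

The offline data are $N$ segments of \eqref{sys}. Segment $i$ supplies
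inputs $u_{[0,L-1],i}$, outputs $y_{[0,L],i}$, and a recorded initial
state $\bar x_{0,i}=x_{0,i}+\chi_i$, where
$\chi_i\sim\mathcal{N}(0,\sigma_\chi^2I)$. Let $Z$, $Y$, and $W$ have
$i$-th columns $\col(\bar x_{0,i},u_{[0,L-1],i})$, $y_{[0,L],i}$, and
$F\omega_{[0,L-1],i}+\nu_{[0,L],i}-G\chi_i$, respectively. By
\eqref{window},
\begin{equation}\label{regression}
Y=\Theta Z+W.
\end{equation}

\begin{assumption}\label{a:data}
The vectors $\bar x_{0,i}\sim\mathcal{N}(0,\sigma_{\bar x_0}^2I)$,
$u_{h,i}\sim\mathcal{N}(0,\sigma_u^2I)$, $\chi_i$, $\omega_{h,i}$, and
$\nu_{h,i}$, over all $h$ and $i$, are independent.
\end{assumption}

\begin{remark}\label{r:indep}
These Gaussian laws are those of \cite{source}. That paper cuts the
segments from one trajectory and postulates uncorrelated regressors. It
does not list independence of noise and regressors as an assumption, but
its proof applies to them a lemma on independent Gaussian matrices
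\cite[Lemma 1]{source}. Assumption \ref{a:data} makes this explicit, and
corresponds to the independent experiments of \cite{hu}. Note that
$\chi_i$ is independent of the \emph{recorded} state. If it is instead
independent of the true state, the gap theorem can fail; see Section
\ref{ex1}. The rank condition on $Z$ imposed in \cite{source} holds
almost surely when $N\ge d$.
\end{remark}

\subsection{Problem Statement}

Let $\hat x_k$ and $\hat x_k^{\mb}$ be the DDMHE and MBMHE estimates of
$x_k$ formed at time $t=k+L$, and let $e_k=\hat x_k-x_k$ and
$e_k^{\mb}=\hat x_k^{\mb}-x_k$. The task is to bound $\E\|e_k\|$ and
$\E\|e_k-e_k^{\mb}\|$ as $k\to\infty$. These expectations are over the
online trajectory, which is a separate, independent run, with the offline
data held fixed. Probabilities refer to the offline data. We write
$\limsup$ where \cite{source} writes $\lim$, since Assumption
\ref{a:bound} does not force convergence.

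\section{DDMHE Representation}\label{s3}

This section writes both estimators of \cite{source} as values of a
single map. Fix a weight $\alpha>0$, and set $\alpha_1=\alpha\sigma_\nu^2$
and $\alpha_2=\sigma_\nu^2/\sigma_\omega^2$. Given any
$\Theta'=[G',H']\in\R^{q\times d}$, form $F'$ from $G'$ as $F$ is formed
from $G$, and define
\begin{equation}\label{gains}
\begin{split}
\Phi_1'&=\Theta'(1:Lp;1:n),\\
\Phi_{23}'&=\Theta'(p+1:q;1:n+m),\\
[A',B']&=(\Phi_1'^{T}\Phi_1')^{-1}\Phi_1'^{T}\Phi_{23}',\\
\Gamma'&=\alpha_2G'^{T}(\alpha_2I+F'F'^{T})^{-1},\\
\Lambda'&=(\alpha_1I+\Gamma'G')^{-1}.
\end{split}
\end{equation}
If $\Phi_1'$ has full column rank, all three inverted matrices are
positive definite. The estimator with parameter $\Theta'$ starts from an
arbitrary deterministic prior $\bar x_0'$ and runs
\begin{equation}\label{mhe}
\begin{split}
\hat x_k'&=\Lambda'\big[\alpha_1\bar x_k'
 +\Gamma'(y_{[k,k+L]}-H'u_{[k,k+L-1]})\big],\\
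\bar x_{k+1}'&=A'\hat x_k'+B'u_k.
\end{split}
\end{equation}
The DDMHE \cite[Algorithm 1]{source} is the case
$\Theta'=\Theta_*\triangleq YZ^\dagger$, and its matrices carry the
subscript $*$. The MBMHE is the case $\Theta'=\Theta$, with unmarked
matrices. Indeed, $\Phi_{23}=\Phi_1[A,B]$, so \eqref{gains} then returns
the true $A$ and $B$.

Let $s_k=\col(u_{k-1},u_{[k,k+L-1]},y_{[k,k+L]})$. Eliminating the prior
from \eqref{mhe} gives, for $k\ge1$,
\begin{equation}\label{step}
\hat x_k'=P'\hat x_{k-1}'+Q's_k,
\end{equation}
where $P'=\alpha_1\Lambda'A'$ and
\begin{equation}\label{K}
K(\Theta')\triangleq[P',Q']
=\Lambda'[\alpha_1A',\ \alpha_1B',\ -\Gamma'H',\ \Gamma'].
\end{equation}
The contraction factors of \cite{source} are $c_1=\|P_*\|$ and
$c_1^{\mb}=\|P\|$.

\section{DDMHE Performance Analysis}\label{s4}

We state the learning bound, the error bound, and the gap bound in turn.
All proofs are in Section \ref{app}.

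\subsection{Sample Complexity of the Regression}

Let $\sigma_{\min}=\min\{\sigma_u,\sigma_{\bar x_0}\}$ and
$\sigma_{\max}=\max\{\sigma_\omega,\sigma_\nu,\sigma_\chi,\sigma_u,
\sigma_{\bar x_0}\}$. For $\theta\in(0,1)$ and
\[
0<\varepsilon<\varepsilon_0\triangleq
\sqrt{\|\Phi_1\|^2+\rho^2}-\|\Phi_1\|,
\]
the sample size threshold of \cite{source} is
\[
N_0(\varepsilon,\theta)=16L^2+
\Big[16L^2+\frac{(M_1^2+1)M_0^2}{\varepsilon^2}\Big]
\log\frac{324}{\theta},
\]
where
\begin{align*}
M_0&=48L\sigma_{\max}^2\sigma_{\min}^{-2}(\|F\|+\|G\|+1),\\
M_1&=\frac{\|A\|+\|B\|+2}
{\sqrt{\rho^2-\varepsilon^2-2\varepsilon\|\Phi_1\|}}.
\end{align*}
Since $\varepsilon_0<\rho$, the matrix $\Phi_1'$ has full column rank
throughout the ball
\[
\mathcal{B}=\{\Theta':\|\Theta'-\Theta\|\le\varepsilon_0\}.
\]
Define $\Delta=\Theta_*-\Theta$, $\Delta_\Phi=[A_*,B_*]-[A,B]$,
$\sigma_W=\sigma_\omega\|F\|+\sigma_\chi\|G\|+\sigma_\nu$, and
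\[
\eta_N=12L\,\frac{\sigma_W}{\sigma_{\min}}
\sqrt{\frac{\log(9/\theta)}{N}}.
\]

\begin{proposition}\label{prop1}
Let Assumptions \ref{a:obs} and \ref{a:data} hold, and let
$\theta\in(0,1)$, $0<\varepsilon<\varepsilon_0$, and
$N\ge N_0(\varepsilon,\theta)$.

(i) The event $\mathcal{E}=\{\|\Delta\|\le\eta_N\}$ has probability at
least $1-\theta$, and $\eta_N\le\varepsilon/\sqrt{1+M_1^2}$.

(ii) On $\mathcal{E}$, one has
$\|\Delta_\Phi\|\le M_1\eta_N\le\varepsilon$.
\end{proposition}

See Section \ref{p:prop} for the proof. In particular,
$\Theta_*\in\mathcal{B}$ on $\mathcal{E}$, so the DDMHE is well defined
there. Part (ii) serves only to give the explicit constant in Theorem
\ref{thm1}.

\subsection{Ultimate Bound on the Estimation Error}

\begin{theorem}\label{thm1}
Let Assumptions \ref{a:obs}--\ref{a:data} hold, and let $\theta\in(0,1)$,
$0<\varepsilon<\varepsilon_0$, and $N\ge N_0(\varepsilon,\theta)$. On
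$\mathcal{E}$, and hence with probability at least $1-\theta$, the
condition $c_1<1$ implies
\begin{equation}\label{bound1}
\limsup_{k\to\infty}\E\|e_k\|\le\frac{c_2}{1-c_1},
\end{equation}
where, with $f=\|F_*\|+\sqrt L\,\varepsilon$,
\begin{align*}
c_2=\|\Lambda_*\|\Big[&\alpha_1\sigma_\omega\sqrt n
+\sigma_{\max}\|\Gamma_*\|\sqrt{n(f^2+1)}\\
&+\varepsilon(\alpha_1+\|\Gamma_*\|)\sqrt{\pi_1+L\pi_2}\Big].
\end{align*}
\end{theorem}

See Section \ref{p:thm1} for the proof.

\begin{remark}\label{r:c2}
The constant stated in \cite[Theorem 1]{source} is
\begin{align*}
\tilde c_2=\|\Lambda_*\|\Big[&\alpha_1\sigma_\omega\sqrt n
+\sigma_{\max}\sqrt{f^2Ln+2(L+1)p}\\
&+\varepsilon(\alpha_1+\|\Gamma_*\|)(\sqrt{\pi_1}+\sqrt{\pi_2})\Big].
\end{align*}
Its derivation omits the factor $\Gamma_*$ in front of $w_k$, and applies
$H_*-H$ to one input instead of a window of $L$ inputs. Section \ref{ex2}
shows that \eqref{bound1} can fail with $\tilde c_2$ in place of $c_2$.
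\end{remark}

\subsection{Performance Gap to the MBMHE}

The following statement contains \cite[Theorem 2]{source}, read as in
Remark \ref{r:indep}.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a:obs}--\ref{a:data} hold and let $c_1^{\mb}<1$.
There are constants $\mu$ and $M_2$, not depending on $N$, $\varepsilon$,
$\theta$, or the offline data, with the following property. If
$\theta\in(0,1)$, $0<\varepsilon<\varepsilon_0$, and
$N\ge N_0(\varepsilon,\theta)$, then with probability at least $1-\theta$
one has $c_1\le c_1^{\mb}+\mu\eta_N$ and, provided $c_1<1$,
\begin{equation}\label{bound2}
\limsup_{k\to\infty}\E\|e_k-e_k^{\mb}\|\le\frac{M_2\eta_N}{1-c_1}.
\end{equation}
In particular, once $\mu\eta_N\le(1-c_1^{\mb})/2$, the condition $c_1<1$
holds on the same event, and the gap is at most
\[
\frac{2M_2\eta_N}{1-c_1^{\mb}}=\mathcal{O}(N^{-1/2}).
\]
\end{theorem}

See Section \ref{p:thm2} for the proof, which does not use Theorem
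\ref{thm1}. As in \cite{source}, the constant in the rate is not given in
closed form. The sub-Gaussian extension of \cite{source} also carries
over.

\begin{corollary}\label{cor}
Proposition \ref{prop1} and Theorems \ref{thm1} and \ref{thm2} remain
true if each noise vector $\zeta$ of type $\omega$, $\nu$, or $\chi$
satisfies $\E e^{a^T\zeta}\le e^{\sigma_\zeta^2\|a\|^2/2}$ for all $a$
instead of being Gaussian, with all other assumptions unchanged.
\end{corollary}

Indeed, the proofs use the law of the noise in only two ways: through the
Chernoff bound \eqref{chernoff} for a linear combination of independent
noise vectors, and through $\E\zeta=0$ and
$\E\zeta\zeta^T\preceq\sigma_\zeta^2I$. Both follow from the stated
inequality.

\section{Examples}\label{s5}

The two examples below justify Remarks \ref{r:indep} and \ref{r:c2}, and
play no part in the proofs. Both have $n=m=p=L=1$.

\subsection{Noise Correlated with the Recorded State}\label{ex1}

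Take $A=1/2$, $B=C=1$, and the online input $u_k=1$, so that
$\E x_k\to2$. Modify Assumption \ref{a:data} only by taking $x_{0,i}$ and
$\chi_i$ to be independent $\mathcal{N}(0,1)$ variables. The entries of
$Z$ are still independent centered Gaussians. Now
\[
x_{0,i}=\bar x_{0,i}/2+(x_{0,i}-\chi_i)/2,
\]
and the two summands are independent. Thus $Y=\Theta^\circ Z+W^\circ$,
with $\Theta^\circ=[G/2,H]$ and $W^\circ$ independent of $Z$. By Lemma
\ref{lem1} below, $\Theta_*\to\Theta^\circ$ in probability.

The matrix $\Theta^\circ$ is the exact parameter of $(A,2B,C/2)$, which
describes the same plant with state $2x_k$. At both $\Theta$ and
$\Theta^\circ$ we have $0<P'<1/2$. An estimator with an exact parameter
has mean error tending to zero, by \eqref{err} with $\Delta=0$ and
$\Delta_\Phi=0$. The limiting mean estimate
$(1-P')^{-1}Q'\lim_k\E s_k$ therefore equals $2$ at $\Theta$ and $4$ at
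$\Theta^\circ$, and it is continuous in $\Theta'$. Hence, with
probability tending to one as $N\to\infty$, we have $0<c_1<1$ and
\[
\liminf_{k\to\infty}\E|e_k-e_k^{\mb}|\ge1.
\]
This is the classical errors-in-variables bias \cite{soderstrom};
finite-sample remedies in system identification are studied in
\cite{zhang}.

\subsection{The Constant in the Error Bound}\label{ex2}

Take $A=0.9$, $B=1$, $C=10$, and the online input $u_k=0$, under
Assumption \ref{a:data}. Let $\alpha=\sigma_\omega=\varepsilon$, set the
other variance parameters to one, fix $\theta<1/2$, and take
$N\ge N_0(\varepsilon,\theta)$. As $\varepsilon\to0$, uniformly on
$\mathcal{E}$,
\[
\Gamma_*\to[10,9],\quad\Lambda_*\to\tfrac1{181},\quad
f\to10,\quad0<c_1\to0.
\]
Thus $\tilde c_2/(1-c_1)\to\sqrt{104}/181$. On the other hand,
\eqref{err} and Theorem \ref{thm1} give
\[
\limsup_{k\to\infty}
\E\Big|e_k-\frac{10\nu_k+9\nu_{k+1}}{181}\Big|\to0.
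\]
The Gaussian fraction has mean absolute value $\sqrt{362/\pi}/181$, and
$362/\pi>115$. So for small $\varepsilon$, the bound with $\tilde c_2$
fails on all of $\mathcal{E}$, an event of probability greater than
$1/2$.

\section{Conclusion}\label{s6}

Under Assumptions \ref{a:obs}--\ref{a:data} and contractivity, the
$\mathcal{O}(N^{-1/2})$ gap between the DDMHE and the MBMHE follows from
a scalar chi-square computation, a net, and the smoothness of the
estimator update. Like the proof in \cite{source}, the argument relies on
independent offline segments, and dependent segments are not covered.

\section{Appendix}\label{app}

\subsection{Two Elementary Lemmas}

\begin{lemma}\label{lem1}
Let $S\in\R^{d\times N}$, $N\ge d$, have independent $\mathcal{N}(0,1)$
entries. Let $V\in\R^{q\times N}$ be independent of $S$, with independent
centered Gaussian columns of covariance $\preceq I$. For every $\tau>0$,
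\[
\Prob\{\|VS^\dagger\|>2\tau\}\le9^{d+q}(1+\tau^2)^{-(N-d+1)/2}.
\]
\end{lemma}

\begin{IEEEproof}
Fix unit vectors $a\in\R^q$ and $b\in\R^d$, and put $v=S^\dagger b$.
Given $S$, the variable $a^TVv$ is centered Gaussian with variance at
most $\|v\|^2$, so
\begin{equation}\label{chernoff}
\Prob\{a^TVv>\tau\mid S\}\le\exp(-\tau^2\|v\|^{-2}/2).
\end{equation}
To find the law of $\|v\|$, we may take $b$ to be the first coordinate
vector, by rotation invariance. Almost surely $Sv=b$. Thus $v$ lies in
the row space of $S$, is orthogonal to rows $2,\ldots,d$, and has inner
product one with row $1$. Hence $v=g/\|g\|^2$, where $g$ is the component
of row $1$ orthogonal to the other rows. Given those rows, $g$ is standard
Gaussian in a space of dimension $N-d+1$. So $\|v\|^{-2}=\|g\|^2$ is
chi-square with $N-d+1$ degrees of freedom, and averaging
\eqref{chernoff} gives
\begin{equation}\label{scalar}
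\Prob\{a^TVS^\dagger b>\tau\}\le(1+\tau^2)^{-(N-d+1)/2}.
\end{equation}

A maximal $1/4$-separated subset of the unit sphere of $\R^j$ is a
$1/4$-net, and it has at most $9^j$ points by comparison of volumes. Fix
such nets in $\R^q$ and $\R^d$. For any $X\in\R^{q\times d}$, the net
points $a,b$ nearest to a top pair of singular vectors satisfy
$a^TXb\ge\|X\|/2$. Summing \eqref{scalar} over the pairs of net points
proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem2}
Let $z_k=Tz_{k-1}+r_k$, where $T$ is deterministic, $\|T\|<1$, and $z_0$
and all $r_k$ are integrable. Then
\[
\limsup_k\E\|z_k\|\le\frac{\limsup_k\E\|r_k\|}{1-\|T\|}.
\]
\end{lemma}

\begin{IEEEproof}
For $k>j$, iteration gives
\[
\E\|z_k\|\le\|T\|^{k-j}\E\|z_j\|+\frac{\sup_{i>j}\E\|r_i\|}{1-\|T\|}.
\]
Let $k\to\infty$ and then $j\to\infty$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop1}}\label{p:prop}

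(i) Write $Z=DS$, where
$D=\mathrm{diag}(\sigma_{\bar x_0}I_n,\sigma_uI_{Lm})$, and put
$V=W/\sigma_W$. By Assumption \ref{a:data}, $S$ and $V$ are as in Lemma
\ref{lem1}. By \eqref{regression},
$\Delta=WZ^\dagger=\sigma_WVS^\dagger D^{-1}$ almost surely, so
\[
\|\Delta\|\le(\sigma_W/\sigma_{\min})\|VS^\dagger\|.
\]
Let $\ell=L^2\log(9/\theta)$ and $\tau^2=32\ell/N$. Since
$N\ge N_0\ge16\ell$, we have $N-d+1\ge N/2$ and $\tau^2\le2$. The latter
gives $\log(1+\tau^2)\ge\tau^2/2$. The probability in Lemma \ref{lem1} is
therefore at most
\[
9^{4L^2}e^{-N\tau^2/8}=9^{4L^2}e^{-4\ell}=\theta^{4L^2}\le\theta.
\]
As $2\tau\le12\sqrt{\ell/N}$, this proves
$\Prob(\mathcal{E})\ge1-\theta$. The bound on $\eta_N$ follows from
$12L\sigma_W/\sigma_{\min}\le M_0$ and
$N\ge(M_1^2+1)M_0^2\varepsilon^{-2}\log(9/\theta)$.

(ii) From $\Phi_{23}=\Phi_1[A,B]$ and
$\Phi_{*,1}^\dagger\Phi_{*,1}=I$,
\[
\Delta_\Phi=\Phi_{*,1}^\dagger
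\big(\Phi_{*,23}-\Phi_{23}-(\Phi_{*,1}-\Phi_1)[A,B]\big).
\]
Both differences are submatrices of $\Delta$, and
$\|\Phi_{*,1}^\dagger\|\le1/(\rho-\varepsilon)$. Since
$(\rho-\varepsilon)^2\ge\rho^2-\varepsilon^2-2\varepsilon\|\Phi_1\|$, we
get $\|\Delta_\Phi\|\le M_1\eta_N\le\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm1}}\label{p:thm1}

Fix offline data in $\mathcal{E}$. Subtract
$x_k=\Lambda_*(\alpha_1x_k+\Gamma_*G_*x_k)$ from \eqref{mhe}, and use
\eqref{sys} and \eqref{window}. For $k\ge1$, this gives
\begin{equation}\label{err}
\begin{split}
e_k={}&P_*e_{k-1}
+\alpha_1\Lambda_*\big(\Delta_\Phi\col(x_{k-1},u_{k-1})
-\omega_{k-1}\big)\\
&+\Lambda_*\Gamma_*\big(w_k-\Delta\col(x_k,u_{[k,k+L-1]})\big).
\end{split}
\end{equation}
Here $\|\Delta\|,\|\Delta_\Phi\|\le\varepsilon$, both stacked vectors
have mean norm at most $\sqrt{\pi_1+L\pi_2}$, and
$\E\|\omega_{k-1}\|\le\sigma_\omega\sqrt n$. Each of the $L$ block
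columns of $F-F_*$ has norm at most $\varepsilon$, so $\|F\|\le f$ and
$\E w_kw_k^T\preceq\sigma_{\max}^2(f^2+1)I$. As $\Gamma_*$ has $n$ rows,
\[
\E\|\Gamma_*w_k\|\le\sigma_{\max}\|\Gamma_*\|\sqrt{n(f^2+1)}.
\]
Thus $\E\|e_k-P_*e_{k-1}\|\le c_2$, and Lemma \ref{lem2} gives
\eqref{bound1}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}\label{p:thm2}

By \eqref{gains} and \eqref{K}, the entries of $K(\Theta')$ are rational
functions of $\Theta'$ whose denominators do not vanish on the compact
convex set $\mathcal{B}$. By the mean value inequality, $K$ is Lipschitz
on $\mathcal{B}$, with a constant $\mu$ that depends only on $\Theta$,
the dimensions, $\alpha_1$, and $\alpha_2$. On the event $\mathcal{E}$ of
Proposition \ref{prop1}(i), therefore,
\[
\|K(\Theta_*)-K(\Theta)\|\le\mu\eta_N.
\]
Since $P'$ is a block of $K(\Theta')$, this gives
$c_1\le c_1^{\mb}+\mu\eta_N$.

Assumption \ref{a:bound} and $y_k=Cx_k+\nu_k$ show that
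$\bar s=\sup_k\E\|s_k\|$ is finite. Lemma \ref{lem2}, applied to
\eqref{step} at $\Theta$, then yields
\[
\limsup_k\E\|\hat x_k^{\mb}\|\le\|Q\|\bar s/(1-c_1^{\mb}).
\]
Subtracting the two instances of \eqref{step}, we find that
$z_k=e_k-e_k^{\mb}=\hat x_k-\hat x_k^{\mb}$ obeys
\[
z_k=P_*z_{k-1}
+\big(K(\Theta_*)-K(\Theta)\big)\col(\hat x_{k-1}^{\mb},s_k).
\]
If $c_1<1$, Lemma \ref{lem2} gives \eqref{bound2} with
\[
M_2=\mu\bar s\Big(1+\frac{\|Q\|}{1-c_1^{\mb}}\Big).
\]
Finally, $\mu\eta_N\le(1-c_1^{\mb})/2$ implies
$1-c_1\ge(1-c_1^{\mb})/2$, which is the last assertion.
\hfill$\blacksquare$

\end{document}
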